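# THE REVISION COMPLEXITY OF HIERARCHICAL FIXED-POINT PROBLEMS WITHOUT AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$ and $T$ be nonexpansive self-mappings of a closed convex subset $D$ of the unit ball of a Hilbert space. We look for a point which lies within $\delta$ of $Fix(T)$ and satisfies, up to $\varepsilon$, the variational inequality of $I-P$ over $Fix(T)$. No error bound is imposed on $T$. A method may evaluate $P$ and $T$ as often as it wishes, and is charged each time it revises its answer. When $D$ is the unit ball of a separable infinite-dimensional Hilbert space, we prove that the optimal worst-case number of revisions is
$$\delta^{-2}\exp\Big((1+o(1))\,\frac{\pi^2}{\sqrt{8\varepsilon}}\Big)$$
as $\varepsilon\to0$, uniformly in $0<\delta\le\varepsilon$. The upper bound holds for every $D$ as above and is attained by a deterministic viscosity method with memory. The lower bound holds for randomized methods, even if $P$ is a known linear isometry and $T$ is a proximal mapping.

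**Key words:** *hierarchical fixed point, nonexpansive mapping, viscosity method, error bound, mind changes*

**Mathematics Subject Classification:** *47H09, 47J25, 65J15, 90C60*

## 1 Introduction

Selecting a fixed point of one mapping according to a criterion given by another is an unstable task, since an arbitrarily small change in the first mapping can remove most of its fixed points. The usual remedy is to assume an error bound. In this paper we determine the price of doing without one. The problem, studied by Maingé and Moudafi in [14], is
$$\text{find } \tilde x\in Fix(T)\quad\text{such that}\quad\langle \tilde x-P\tilde x,\,y-\tilde x\rangle\ge0\quad\forall y\in Fix(T),\tag{1.1}$$
or equivalently
$$\tilde x=proj_{Fix(T)}\,P\tilde x.\tag{1.2}$$
Throughout, $\mathcal H$ is a real Hilbert space, $D$ is a nonempty closed convex subset of its closed unit ball, and $P,T:D\to D$ are nonexpansive. Any bounded domain reduces to this case by translation and scaling. By Browder's fixed-point theorem, $Fix(T)$ and the solution set of (1.1) are nonempty.

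In [14], a viscosity iteration is shown to converge strongly to a solution of (1.1). Besides boundedness and a qualification condition, that theorem requires
$$\|x-Tx\|\ge\kappa\,\mathrm{dist}(x,Fix(T))^\theta\quad\forall x\in D,\tag{1.3}$$
together with parameters adapted to $\theta$. The associated implicit net need not converge when its two parameters vanish jointly [6]. Conditions akin to (1.3) also underlie the convergence theory of hierarchical minimization [5, 2, 4]. In their absence, one can locate weak cluster points [15], or obtain complexity bounds in which feasibility is measured by a lower-level gap instead of a distance [7]. Zhang, Chen, Xu and Zhang [20] showed that no fixed number of steps of a zero-respecting first-order method approximates the optimal value of every convex bilevel problem.

We keep the true constraint set and relax (1.1) directly. A point $x\in D$ is an *$(\varepsilon,\delta)$-solution* if
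$$\mathrm{dist}(x,Fix(T))\le\delta\quad\text{and}\quad\langle x-Px,\,y-x\rangle\ge-\varepsilon\quad\forall y\in Fix(T).\tag{1.4}$$
A *method* knows $D,\varepsilon,\delta$. At each step $n\ge1$ it chooses $q_n\in D$, receives the exact values $Tq_n$ and $Pq_n$, and displays an answer $\hat x_n\in D$. Its choices are arbitrary Borel functions of the replies received so far and of a random seed. A *revision* is an index $n$ with $\hat x_{n+1}\ne\hat x_n$. The method is *correct* if, for all $P$ and $T$, almost surely $(\hat x_n)$ is eventually constant and its final value satisfies (1.4).

A method which can stop with a certified answer needs at most one revision. Counting revisions is the classical measure of difficulty when stopping is impossible. It goes back to Gold [9] and Putnam [17]; see [11, 3] for its relation to fluctuation bounds and metastability in analysis.

Let $\mathcal N(\varepsilon,\delta)$ be the infimum, over correct methods, of the worst-case expected number of revisions when $D$ is the unit ball of a separable infinite-dimensional Hilbert space. Our purpose is to prove that
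$$\mathcal N(\varepsilon,\delta)=\delta^{-2}\exp\Big((1+o(1))\frac{\pi^2}{\sqrt{8\varepsilon}}\Big)\quad\text{as }\varepsilon\to0,\text{ uniformly in }0<\delta\le\varepsilon.\tag{1.5}$$
In particular, for $\delta=\varepsilon$, the best accuracy that $n$ revisions can guarantee is asymptotic to $\pi^4/(8\log^2 n)$. The bound is attained by solving approximately, for $k=0,1,\dots$, the equation
$$x_k=proj_{K_k}\big(\varrho Px_k+(1-\varrho)u_k\big),\qquad u_k=\frac1{1+\Omega}\sum_{j=1}^k\omega_jx_{k-j}.\tag{1.6}$$
Here $K_0\supset K_1\supset\cdots$ are outer approximations of $Fix(T)$, $\varrho\in(0,1)$, and the weights $\omega_j\ge0$ have sum $\Omega$. Thus the viscosity anchor is an average of the origin and of all earlier iterates.

The closest quantitative results known to us require strong monotonicity or a similar stability property. For a contractive criterion, rates of metastability are given in [12, 10]. For stable nonlinear equations on nested subspaces, the increments of the Galerkin solutions are estimated in [8]. These bounds depend on a contraction or stability modulus and do not apply to a general nonexpansive $P$. For that case we know of no earlier estimate of the number of revisions.

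Several tools are borrowed. The sets $K_k$ come from the shrinking projection method [18]. Anchoring at several earlier iterates is related to recursive regularization [1]. Lemma 3.2 uses the multiplier technique of Zames and Falb [19]. The example in Lemma 3.4 is modelled on the logarithmic growth of triangular truncation [13], and Lemma 3.5 is a resisting-oracle argument in the sense of [16].

## 2 Preliminaries

We first describe the meaning of (1.4) in two standard settings. In both, the mappings are assumed to send $D$ into $D$.

**Example 2.1 (Convex programming).** Let $T=prox_f$, where $prox_f(q)$ minimizes $f+\frac12\|\cdot-q\|^2$. Let $P=I-\nabla\psi$, where $\psi$ is convex with $2$-Lipschitz gradient. Then (1.1) is the minimization of $\psi$ over $D\cap Argmin\,f$. If $\psi^*$ is the optimal value, an $(\varepsilon,\delta)$-solution satisfies $-2\delta\le\psi(x)-\psi^*\le\varepsilon$. This is the kind of two-sided accuracy considered in [20].

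**Example 2.2 (Monotone inclusions).** If $T$ is the resolvent of a maximal monotone operator $A$ and $P=I-F$, then (1.1) is the variational inequality of $F$ over $D\cap A^{-1}(0)$. Here $F$ is $\frac12$-cocoercive and need not be a gradient.

**Remark 2.1.** We write $B=I-P$. On $D$, this operator is $2$-Lipschitz and bounded in norm by $2$. Nonexpansiveness of $P$ is equivalent to
$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2.\tag{2.1}$$

The next lemma is the argument of [18].

**Lemma 2.3.** *Let $E_0\subset D$ be a closed convex set containing $Fix(T)$, let $x\in E_0$, and define*
$$z_i=proj_{E_i}x,\qquad E_{i+1}=\{y\in E_i:\|y-Tz_i\|\le\|y-z_i\|\}.\tag{2.2}$$
*Then each $E_i$ is closed, convex and contains $Fix(T)$, the sequence $(z_i)$ converges strongly to a fixed point of $T$, and*
$$\|z_j-z_i\|^2\le\|z_j-x\|^2-\|z_i-x\|^2\qquad(j\ge i).\tag{2.3}$$

*Proof.* The constraint added in (2.2) is affine in $y$ and holds on $Fix(T)$. Inequality (2.3) follows from $z_j\in E_i$. Since $D$ is bounded, $(z_i)$ is a Cauchy sequence. Its limit $z$ belongs to every $E_{i+1}$, so $\|z-Tz_i\|\le\|z-z_i\|\to0$ and $Tz=z$. □

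The lower bound will use the following elementary expansion.

**Lemma 2.4.** *Let $0<\eta<\pi/4$, $J=[\eta,\pi-\eta]$, and let $g\in C^1(J)$ be real. As $\lambda\to\infty$, uniformly in $s_0\in[2\eta,\pi-2\eta]$,*
$$\int_Jg(s)\cos\big(e^{\lambda(s-s_0)}\big)ds=\int_\eta^{s_0}g(s)\,ds+O(\lambda^{-1}),$$
$$\int_Jg(s)\sin\big(e^{\lambda(s-s_0)}\big)ds=\frac{\pi}{2\lambda}g(s_0)+O(\lambda^{-2}).$$

*Proof.* Set $G(v)=\int_{-\infty}^v(\exp(ie^t)-\mathbf 1_{t<0})\,dt$. For $v\le0$ we have $|G(v)|\le e^v$. For $v>0$, integration by parts gives $|\int_{e^v}^\infty e^{it}dt/t|\le2e^{-v}$. Hence $G$ has a limit $G_\infty$ at $+\infty$, and
$$|G(v)-G_\infty\mathbf 1_{v>0}|\le2e^{-|v|},\qquad \mathrm{Im}\,G_\infty=\int_0^\infty\frac{\sin t}t\,dt=\frac\pi2.$$
A further integration by parts yields
$$\begin{aligned}\lambda\int_Jg(s)\big(\exp(ie^{\lambda(s-s_0)})-\mathbf 1_{s<s_0}\big)ds&=\big[g(s)G(\lambda(s-s_0))\big]_\eta^{\pi-\eta}-\int_Jg'(s)G(\lambda(s-s_0))\,ds\\&=G_\infty\, g(s_0)+O(\lambda^{-1}).\end{aligned}$$
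It remains to take real and imaginary parts. □

## 3 The Main Results

Fix $\eta\in(0,1/100]$. In this section $\varepsilon$ is sufficiently small in terms of $\eta$, we have $0<\delta\le\varepsilon$, and the constants in $O(\cdot)$ depend only on $\eta$. Put
$$c=(1-\eta)\varepsilon,\qquad\Gamma=\varepsilon^{-5}.$$
To nonnegative weights $(\omega_j)_{j\ge1}$ with finite sum $\Omega$ we associate
$$M(\zeta)=\sum_{j\ge1}\omega_j(1-\zeta^j)=a(\zeta)+ib(\zeta),\qquad|\zeta|=1,$$
where $a\ge0$ and $b$ are real. We impose three conditions on the weights and on an integer $N$:

(P1): $\ b^2\le2c(1-\eta)\,a(1+a)^2\ $ and $\ |b|\le3\eta a\ $ on the unit circle;

(P2): $\ \Omega\le\Gamma\ $ and $\ a(\zeta)\ge\frac14\Gamma|1-\zeta|\ $ on the unit circle;

(P3): $\ N\ge\Gamma^3\ $ and $\ \sum_j\omega_j\min(j,N)\le2N\Gamma^{-2}$.

The integer $N$ will bound the number of stages of the method.

**Lemma 3.1.** *Conditions* (P1)–(P3) *can be satisfied with*
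$$\log N\le\frac{1+3\eta}{(1-\eta)^{5/2}}\cdot\frac{\pi^2}{\sqrt{8\varepsilon}}+O\Big(\log\frac1\varepsilon\Big).\tag{3.1}$$

*Proof.* Set
$$\beta=\frac{(1-\eta)^2\sqrt{2c}}{\pi(1+3\eta)},\qquad V(t)=\min\{2\beta\sqrt t\,(1+t),\ \eta t\}.$$
Define $\mu:\mathbb R\to(0,\Gamma]$ by $\mu(v)=\Gamma$ for $v\ge0$ and by $\int_{\mu(v)}^\Gamma dt/V(t)=-v$ for $v<0$. Then $\mu'=V(\mu)$ on $(-\infty,0)$, $\mu(-\infty)=0$, and $\log\mu$ is $\eta$-Lipschitz on $\mathbb R$. Since $\int_0^\infty dt/(\sqrt t(1+t))=\pi$, we have
$$\mu(-L)\le\Gamma^{-2}\quad\text{for}\quad L=\frac\pi{2\beta}+\frac{3\log\Gamma}\eta.$$
Writing $r=e^v$, we take
$$\omega_j=\int_{-\infty}^0\frac{2r(1-r)^{j-1}}{(1+r)^{j+1}}\,\mu'(v)\,dv,\qquad N=\lceil\Gamma^3e^L\rceil.$$
This $N$ satisfies (3.1). For fixed $r$, the fractions under the integral have sum $1/(1+r)$ and first moment $1/(2r)$. Hence $\Omega\le\Gamma$, and splitting the integral at $-L$ gives
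$$\frac1N\sum_j\omega_j\min(j,N)\le\mu(-L)+\frac{\Gamma e^L}{2N}\le2\Gamma^{-2}.$$
This proves (P3).

By continuity, it suffices to check the remaining inequalities for $\zeta\ne\pm1$. Then $z=(1-\zeta)/(1+\zeta)=\pm ie^u$ for some real $u$. Summing a geometric series, we find $M(\zeta)=\int\frac z{z+r}\mu'(v)\,dv$. Consequently, after an integration by parts in the real part,
$$a=\int_{\mathbb R}\frac{\mu(u+t)}{2\cosh^2t}\,dt,\qquad|b|=\int_{\mathbb R}\frac{\mu'(u+t)}{2\cosh t}\,dt.$$
The first kernel has mass $1$ and absolute first moment $\log2$. As $\mu(u+t)\ge(1-\eta|t|)\mu(u)$, we obtain
$$a\ge(1-\eta)\mu(u).\tag{3.2}$$
Moreover $\mu(u)\ge\Gamma\min(1,e^u)\ge\frac12\Gamma|1-\zeta|$, so (P2) holds.

For the second kernel,
$$\int_{\mathbb R}\frac{e^{3\eta|t|/2}}{2\cosh t}\,dt\le\frac\pi2+2\int_0^\infty(e^{3\eta t/2}-1)e^{-t}\,dt\le\frac\pi2(1+3\eta).$$
Since $\mu'(u+t)\le e^{3\eta|t|/2}V(\mu(u))$ almost everywhere, it follows that $|b|\le\frac\pi2(1+3\eta)V(\mu(u))$. The two terms in the definition of $V$, together with (3.2), give
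$$b^2\le\frac{(1+3\eta)^2\pi^2\beta^2}{(1-\eta)^3}\,a(1+a)^2=2c(1-\eta)\,a(1+a)^2\quad\text{and}\quad|b|\le3\eta a.$$
This is (P1). □

We fix these weights and this $N$. Given points $x_0,x_1,\dots$ of $D$, set $x_k=0$ for $k<0$ and, for $k\ge0$,
$$d_k=\sum_{j\ge1}\omega_j(x_k-x_{k-j}),\qquad g_k=Bx_k+2c(x_k+d_k).$$
With $\varrho=(1+2c(1+\Omega))^{-1}$ and $u_k$ as in (1.6), we have
$$\varrho g_k=x_k-\varrho Px_k-(1-\varrho)u_k.\tag{3.3}$$
The following estimate is the key to the upper bound.

**Lemma 3.2.** *Suppose that $x_0,\dots,x_N\in D$ satisfy*
$$\langle g_k,x_l-x_k\rangle\ge-\Gamma^{-2}\qquad(0\le k<l\le N).\tag{3.4}$$
*Then there is $k\in\{0,\dots,N-1\}$ such that*
$$\|d_k\|^2\le\|x_k\|^2+\varepsilon\quad\text{and}\quad\|x_{k+1}-x_k\|\le\varepsilon^2.$$

*Proof.* Let $X$ be the $N$-periodic extension of $(x_0,\dots,x_{N-1})$, and let $Y_k=BX_k$. On $N$-periodic sequences we use the inner product $[U,W]=\frac1N\sum_{k=0}^{N-1}\langle U_k,W_k\rangle$ and the mutually adjoint operators
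$$(\mathcal MU)_k=\sum_j\omega_j(U_k-U_{k-j}),\qquad(\mathcal M^*U)_k=\sum_j\omega_j(U_k-U_{k+j}).$$

We first estimate the error due to periodization. Put $t_k=\sum_{j>k}\omega_j$. By (P3), the average of $t_0,\dots,t_{N-1}$ is at most $2\Gamma^{-2}$. For $0\le k<N$, the vectors $d_k$, $(\mathcal MX)_k$ and $(\mathcal M^*X)_k$ have norm at most $2\Gamma$, and
$$\|g_k\|\le8\Gamma,\qquad\|d_k-(\mathcal MX)_k\|\le t_k.\tag{3.5}$$
Applying (3.4) to the terms with $k+j<N$, we get
$$\langle g_k,(\mathcal M^*X)_k\rangle\le\Gamma^{-1}+16\Gamma t_{N-1-k}.$$
Replacing $d_k$ by $(\mathcal MX)_k$ inside $g_k$ changes the left side by at most $4\Gamma t_k$. Averaging over $k$ therefore gives
$$[Y,\mathcal M^*X]+2c\,[X+\mathcal MX,\mathcal M^*X]\le41/\Gamma.\tag{3.6}$$

For $\zeta^N=1$, let $\hat U(\zeta)=\frac1N\sum_{k=0}^{N-1}\zeta^kU_k$, taken in the complexification of $\mathcal H$. Under this transform $\mathcal M$ becomes multiplication by $M(\zeta)$. By Parseval's identity,
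$$[X+\mathcal MX,\mathcal M^*X]=\sum_\zeta(a+a^2-b^2)\|\hat X\|^2.\tag{3.7}$$
The symmetric part $\mathcal S=\frac12(\mathcal M+\mathcal M^*)$ has multiplier $a$. By (2.1),
$$[Y,\mathcal SX]=\frac1{2N}\sum_j\omega_j\sum_{k=0}^{N-1}\langle Y_k-Y_{k+j},X_k-X_{k+j}\rangle\ge\frac12[Y,\mathcal SY].$$
Since $\mathcal M^*-\mathcal S$ has multiplier $-ib$, we deduce
$$[Y,\mathcal M^*X]\ge\sum_\zeta\Big(\frac a2\|\hat Y\|^2-|b|\,\|\hat Y\|\,\|\hat X\|\Big)\ge-c(1-\eta)\sum_\zeta(1+a)^2\|\hat X\|^2.\tag{3.8}$$
The last step uses (P1) and the arithmetic-geometric mean inequality.

Now insert (3.7) and (3.8) into (3.6) and divide by $c$. By (P1), (P2) and $\eta\Gamma\ge32$, the coefficient of $\|\hat X\|^2$ is
$$\begin{aligned}2(a+a^2-b^2)-(1-\eta)(1+a)^2&=|M|^2-1+\eta(1+a)^2-3b^2\\&\ge|M|^2-1+\tfrac12\eta a^2\\&\ge|M|^2-1+\Gamma|1-\zeta|^2.\end{aligned}$$
Another application of Parseval's identity yields
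$$\frac1N\sum_{k=0}^{N-1}\Big(\|(\mathcal MX)_k\|^2-\|x_k\|^2+\Gamma\|X_{k+1}-X_k\|^2\Big)\le\frac{41}{c\Gamma}.$$
By (3.5), replacing $(\mathcal MX)_k$ by $d_k$ costs at most $8/\Gamma$. Replacing $X_N$ by $x_N$ costs at most $4\Gamma/N\le4/\Gamma$. Hence some $k<N$ satisfies
$$\|d_k\|^2-\|x_k\|^2+\Gamma\|x_{k+1}-x_k\|^2\le\frac{53}{c\Gamma}\le\varepsilon.$$
Both conclusions follow, because $\|x_k\|\le1$ and $(1+\varepsilon)/\Gamma\le\varepsilon^4$. □

**Algorithm.** Start with $K_0=D$ and an arbitrary answer. Stage $k\ge0$ consists of three steps.

1. Find $x_k\in K_k$ such that
$$\langle g_k,y-x_k\rangle\ge-\Gamma^{-2}\quad\forall y\in K_k.\tag{3.9}$$
2. If $\|d_k\|^2>\|x_k\|^2+\varepsilon$, set $K_{k+1}=K_k$ and go to stage $k+1$.
3. Otherwise run (2.2) with $E_0=K_k$ and $x=x_k$. If $\|z_i-x_k\|>\varepsilon^2$, set $K_{k+1}=E_i$ and go to stage $k+1$. If not, make $z_i$ the answer whenever $i=0$ or $z_i$ is farther than $\delta$ from the current answer, and continue with $i+1$.

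Step 1 needs only finitely many evaluations of $P$. Indeed, the right side of (1.6), as a function of $x_k$, is a $\varrho$-contraction of $K_k$. If $x_k$ is the image of $x'$ under this contraction, then (3.3) and the projection inequality give $\langle g_k,y-x_k\rangle\ge-2\|x_k-x'\|$ on $K_k$. So Picard iteration reaches (3.9). The projections involve only $D$ and finitely many known half-spaces, and require no evaluations.

**Lemma 3.3.** *For every $D$, $P$ and $T$ as in Section 1, the algorithm makes at most $2N\delta^{-2}$ revisions. Its final answer $\hat x$ is an $(\varepsilon,\delta)$-solution and satisfies*
$$\|\hat x-proj_{Fix(T)}P\hat x\|\le6\varepsilon.\tag{3.10}$$

*Proof.* By Lemma 2.3, the sets $K_k$ decrease and contain $Fix(T)$. If stage $k$ ends, then either $\|d_k\|^2>\|x_k\|^2+\varepsilon$, or
$$\|x_{k+1}-x_k\|\ge\mathrm{dist}(x_k,K_{k+1})>\varepsilon^2.$$
Since (3.9) implies (3.4), Lemma 3.2 shows that stage $N$ is never reached. By (2.3), each stage makes at most $1+\varepsilon^4\delta^{-2}\le2\delta^{-2}$ revisions. This proves the count.

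Let $k$ be the last stage. Its third step runs forever, and $z_i\to z\in Fix(T)$ with $\|z-x_k\|\le\varepsilon^2$. The final answer satisfies $\|\hat x-z\|\le\delta$ and $\|\hat x-x_k\|\le\varepsilon^2$. For $y\in Fix(T)$, inequality (3.9) and $\|y\|\le1$ give
$$\begin{aligned}\langle Bx_k,x_k-y\rangle&\le2c\langle x_k+d_k,\,y-x_k\rangle+\Gamma^{-2}\\&\le c\big(1+\|x_k+d_k\|^2-2\langle x_k+d_k,x_k\rangle\big)+\Gamma^{-2}\\&=c\big(1+\|d_k\|^2-\|x_k\|^2\big)+\Gamma^{-2}\ \le\ c(1+\varepsilon)+\varepsilon^{10}.\end{aligned}$$
The function $x\mapsto\langle Bx,x-y\rangle$ is $6$-Lipschitz on $D$. Therefore
$$\langle B\hat x,\hat x-y\rangle\le(1-\eta)\varepsilon(1+\varepsilon)+\varepsilon^{10}+6\varepsilon^2\le\varepsilon,$$
and $\hat x$ satisfies (1.4).

Finally, let $x'=proj_{Fix(T)}Px_k$. From $\langle x'-Px_k,z-x'\rangle\ge0$ we get $\langle x'-Px_k,x_k-x'\rangle\ge-2\varepsilon^2$. Add (3.9) with $y=x'$ and use $2c\|x_k+d_k\|\le5\varepsilon$. The result is
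$$\|x'-x_k\|^2\le5\varepsilon\|x'-x_k\|+3\varepsilon^2,$$
so $\|x'-x_k\|\le5.6\,\varepsilon$. As $I-proj_{Fix(T)}P$ is $2$-Lipschitz, (3.10) follows. □

We turn to the lower bound, for which $\mathcal H$ is separable and infinite-dimensional and $D$ is its unit ball. Let $J=[\eta,\pi-\eta]$, and let $\mathcal L=L^2(J;\mathbb C)$ carry the real inner product $\frac1\pi\mathrm{Re}\int_Jx\bar y$. We identify
$$\mathcal H=\mathcal H_0\oplus\mathbb R,\qquad\mathcal H_0=\mathcal L\oplus\ell^2.$$

**Lemma 3.4.** *There exist a linear isometry $P$ of $\mathcal H$, equal to the identity on $\mathcal L^\perp$, and an integer $Q$ with*
$$\log Q=\frac{\pi(\pi-4\eta)}{\sqrt{8(1+2\eta)\varepsilon}}+O(1),\tag{3.11}$$
*for which the following holds. There are points $y_0,\dots,y_Q\in\mathcal L$ with $\|y_k\|^2=1-2\eta/\pi$, and $\frac\eta4$-Lipschitz affine functions $\ell_0,\dots,\ell_Q$ depending only on the $\mathcal L$-component, such that*
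$$\ell_k(x)\le\langle Bx,x-y_k\rangle\quad\forall x\in\mathcal H,\qquad\ell_k(y_l)\ge(1+\eta)\varepsilon\quad(k<l).\tag{3.12}$$

*Proof.* Put
$$\lambda=\frac\pi{\sqrt{8(1+2\eta)\varepsilon}},\qquad Q=\lfloor e^{\lambda(\pi-4\eta)}\rfloor,\qquad\varphi(s)=\frac\pi{\lambda\sin s},\qquad\chi(s)=\cos^2\frac s2.$$
On $\mathcal L$, let $P$ be multiplication by $e^{-i\varphi}$. Define
$$y_k(s)=\exp\big(ik\,e^{\lambda(s-\pi+2\eta)}\big),\qquad p_k=i\chi\varphi\,y_k,\qquad\ell_k(x)=\langle Bx,p_k-y_k\rangle-\tfrac12\|p_k\|^2.$$
Since $\|B\|=O(\lambda^{-1})$, the Lipschitz bound holds for small $\varepsilon$. Since $P$ is an isometry,
$$\langle Bx,x\rangle=\tfrac12\|Bx\|^2\ge\langle Bx,p_k\rangle-\tfrac12\|p_k\|^2,$$
which gives the first inequality in (3.12).

For $k<l$ we have $y_l\bar y_k=\exp(ie^{\lambda(s-s_0)})$, where
$$s_0=\pi-2\eta-\lambda^{-1}\log(l-k)\in[2\eta,\pi-2\eta].$$
Also, uniformly on $J$,
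$$(1-e^{-i\varphi})(-i\chi\varphi-1)=-i\varphi+(\chi-\tfrac12)\varphi^2+O(\lambda^{-3}).$$
Apply Lemma 2.4 to the functions $\lambda\varphi$ and $\lambda^2(\chi-\frac12)\varphi^2$, which do not depend on $\lambda$. We obtain
$$\begin{aligned}\ell_k(y_l)&=\frac{\varphi(s_0)}{2\lambda}+\frac1\pi\int_\eta^{s_0}(\chi-\tfrac12)\varphi^2\,ds-\frac1{2\pi}\int_J\chi^2\varphi^2\,ds+O(\lambda^{-3})\\&=\frac\pi{2\lambda^2\sin s_0}-\frac\pi{8\lambda^2}\Big(\int_\eta^{s_0}\tan^2\frac s2\,ds+\int_{s_0}^{\pi-\eta}\cot^2\frac s2\,ds\Big)+O(\lambda^{-3}).\end{aligned}$$
Here we used $(1-\chi)\varphi=\frac\pi{2\lambda}\tan\frac s2$ and $\chi\varphi=\frac\pi{2\lambda}\cot\frac s2$. Extending the last two integrals to $0$ and $\pi$ bounds their sum by
$$2\tan\frac{s_0}2+2\cot\frac{s_0}2-\pi=\frac4{\sin s_0}-\pi.$$
The terms involving $s_0$ cancel, and we are left with
$$\ell_k(y_l)\ge\frac{\pi^2}{8\lambda^2}-O(\lambda^{-3})=(1+2\eta)\varepsilon-O(\varepsilon^{3/2})\ge(1+\eta)\varepsilon.\qquad\square$$

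The next lemma shows that exact evaluations do not prevent an adversary from shrinking the fixed-point set repeatedly. We fix the above $P$ and put $I_0=[0,\eta]$.

**Lemma 3.5.** *Consider a finite rooted tree in which every node has at most two children and every leaf has depth $\Delta$. Let each node $\nu$ carry a Borel set $\Sigma_\nu\subset D$ and a nonempty closed convex set $A_\nu\subset\mathcal H_0$ with $A_\nu\times I_0\subset D$. Assume that the sets $A_\nu$ decrease along branches and that:*

*i) if $Fix(T)=A_\nu\times I'$ with $\emptyset\ne I'\subset I_0$, then every $(\varepsilon,\delta)$-solution lies in $\Sigma_\nu$;*

*ii) if $\nu$ is not a leaf, no point belongs both to $\Sigma_\nu$ and to $\Sigma_{\nu'}$ for every child $\nu'$ of $\nu$.*

*Then, for every correct method, there is a continuous convex function $f$ such that $T=prox_f$ maps $D$ into $D$ and causes at least $\Delta/4$ revisions in expectation.*

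*Proof.* We construct deterministic nodes $\nu_n$, nondegenerate compact intervals $I_n\subset I_{n-1}$ and numbers $\gamma_n\in(0,1]$. With $f_0=0$, we set
$$C_n=A_{\nu_n}\times I_n,\qquad f_n=\max\{f_{n-1},\ \gamma_n\mathrm{dist}(\cdot,C_n)^2\}.$$
At the same time we run the method, answering its $n$th query to $T$ by $r_n=prox_{f_n}(q_n)$. Call this the auxiliary run. Projection onto $D$ increases neither $f_n$ nor the distance to $q_n$, so $r_n\in D$.

Let $\nu_1$ be the root. After step $n-1$, the random query $q_n$ is defined. Choose $I_n$ among sufficiently many disjoint subintervals of $I_{n-1}$, and choose $\gamma_n$ sufficiently small, so that each of the events
$$\{\text{the last coordinate of }q_n\text{ lies in }I_n\},\qquad\{0<f_i(r_i)<4\gamma_n\text{ for some }i<n\}\tag{3.13}$$
has probability at most $2^{-n}/32$.

Call $n$ *marked* if $\mathbb P(\hat x_n\in\Sigma_{\nu_n})\ge29/32$ in the auxiliary run. If $n$ is marked and $\nu_n$ is not a leaf, use ii) to choose a child $\nu_{n+1}$ with
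$$\mathbb P(\hat x_n\in\Sigma_{\nu_n}\cap\Sigma_{\nu_{n+1}})\le\tfrac12.\tag{3.14}$$
In all other cases put $\nu_{n+1}=\nu_n$.

The nodes are eventually equal to some $\nu_\infty$. Let $f=\sup_nf_n$ and $C_\infty=A_{\nu_\infty}\times\bigcap_nI_n$. Then $f$ is convex, $0\le f\le\mathrm{dist}(\cdot,C_\infty)^2$, and $f$ vanishes exactly on $C_\infty$. So $f$ is continuous, $T=prox_f$ maps $D$ into $D$, and $Fix(T)=C_\infty$.

With probability at least $30/32$, none of the events (3.13) occurs. Suppose that this is the case, and fix $i$. Since $0\le f_i\le\mathrm{dist}(\cdot,C_i)^2$, we have $\partial f_i=\{0\}$ on $C_i$. But $q_i\notin C_i$ and $q_i-r_i\in\partial f_i(r_i)$. Hence $r_i\notin C_i$ and $f_i(r_i)>0$. It follows that
$$f_i(r_i)\ge4\gamma_n\ge\gamma_n\mathrm{dist}(r_i,C_n)^2\quad\forall n>i,$$
so $f(r_i)=f_i(r_i)$. As $f\ge f_i$, this implies $r_i=Tq_i$. Thus the auxiliary run coincides with the true run on $(T,P)$ with probability at least $30/32$.

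By correctness and i), $\liminf_n\mathbb P(\hat x_n\in\Sigma_{\nu_\infty})\ge30/32$ in the auxiliary run. So all large $n$ are marked, and $\nu_\infty$ is a leaf. Let $n_0<\dots<n_\Delta$ be the first $\Delta+1$ marked indices. For $j<\Delta$, the set $\Sigma_{\nu_{n_{j+1}}}$ contains $\hat x_{n_{j+1}}$ with probability at least $29/32$. By (3.14), it contains $\hat x_{n_j}$ with probability at most $1/2+3/32=19/32$. The true run therefore makes a revision between steps $n_j$ and $n_{j+1}$ with probability at least $(29-19-2)/32=1/4$. Summing over $j$ finishes the proof. □

We can now prove the main theorem.

**Theorem 3.6.** *As $\varepsilon\to0$, uniformly in $0<\delta\le\varepsilon$,*
$$\mathcal N(\varepsilon,\delta)=\delta^{-2}\exp\Big((1+o(1))\frac{\pi^2}{\sqrt{8\varepsilon}}\Big).$$
*The upper bound is attained by a deterministic method on every nonempty closed convex subset of the unit ball of any Hilbert space. On the unit ball of a separable infinite-dimensional Hilbert space, the lower bound holds for randomized methods, with $P$ a linear isometry known in advance and $T$ a proximal mapping.*

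*Proof.* Lemmas 3.1 and 3.3 give the upper bound $2N\delta^{-2}$, with $N$ as in (3.1). For the lower bound we build a tree as in Lemma 3.5.

Let $h=2\delta/\varepsilon$ and $m=\lfloor\eta^2/h^2\rfloor$. Choose orthonormal vectors $e_{k,j}\in\ell^2$ for $0\le k\le Q$ and $1\le j\le m$. The nodes are the pairs $(k,\sigma)$, where $0\le k\le Q$ and $\sigma$ is a word in $\{-1,1\}$ of length $|\sigma|\le m$. The root is $(0,\emptyset)$. If $|\sigma|<m$, the two children of $(k,\sigma)$ are obtained by appending a sign to $\sigma$. If $|\sigma|=m$ and $k<Q$, its only child is $(k+1,\emptyset)$. All leaves have depth
$$\Delta=(Q+1)(m+1)-1\ge\frac{Q\eta^2\varepsilon^2}{4\delta^2}.$$
Define
$$\begin{aligned}Z_{k,\sigma}&=\Big\{y_k+h\sum_{j=1}^m\tau_je_{k,j}:\ |\tau_j|\le1,\ \tau_j=\sigma_j\text{ for }j\le|\sigma|\Big\},\\A_{k,\sigma}&=\mathrm{conv}\Big(Z_{k,\sigma}\cup\bigcup_{l>k}Z_{l,\emptyset}\Big),\\\Sigma_{k,\sigma}&=\{x\in D:\ \mathrm{dist}(x,A_{k,\sigma}\times I_0)\le\delta,\ \ell_k(x)\le\varepsilon\}.\end{aligned}$$
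The polytopes $A_{k,\sigma}$ decrease along branches. Moreover $A_{k,\sigma}\times I_0\subset D$, because $1-2\eta/\pi+2\eta^2\le1$.

To check i), let $Fix(T)=A_{k,\sigma}\times I'$, let $x$ satisfy (1.4), and pick $y\in Z_{k,\sigma}\times I'$. Since $Bx\in\mathcal L$, (3.12) gives
$$\ell_k(x)\le\langle Bx,x-y_k\rangle=\langle Bx,x-y\rangle\le\varepsilon.$$
Hence $x\in\Sigma_{k,\sigma}$.

To check ii), note first that $\ell_k\ge(1+\eta)\varepsilon$ on $A_{k+1,\emptyset}\times I_0$ when $k<Q$. Thus $\ell_k>\varepsilon$ on $\Sigma_{k+1,\emptyset}$, and this set is disjoint from every $\Sigma_{k,\sigma}$. This settles the nodes with one child.

Next let $x\in\Sigma_{k,\sigma}$ with $j=|\sigma|\ge1$. The $\mathcal H_0$-component of $x$ is within $\delta$ of a point $tv+(1-t)v'$, where $v\in Z_{k,\sigma}$, $v'\in A_{k+1,\emptyset}$ and $t\in[0,1]$. For $k=Q$ the second term is absent and $t=1$. If $t\le\varepsilon$, then
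$$\ell_k(x)\ge(1+\eta)\varepsilon-\tfrac\eta4(\delta+2t)>\varepsilon,$$
which is impossible. So $th>2\delta$. Since $\langle x,e_{k,j}\rangle$ is within $\delta$ of $th\sigma_j$, it has the sign $\sigma_j$. The sets $\Sigma$ of two siblings are therefore disjoint, and ii) holds.

Lemma 3.5 now gives
$$\frac{\eta^2\varepsilon^2}{16}\,Q\ \le\ \delta^2\mathcal N(\varepsilon,\delta)\ \le\ 2N.$$
Take logarithms and use (3.1) and (3.11). Letting $\varepsilon\to0$ and then $\eta\to0$ proves the theorem. □

The same order of growth holds for the formulation (1.2).

**Corollary 3.7.** *Define $\mathcal N_{res}(\varepsilon)$ like $\mathcal N$, with (1.4) replaced by $\|x-proj_{Fix(T)}Px\|\le\varepsilon$. Then $\log\mathcal N_{res}(\varepsilon)=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

*Proof.* For the upper bound, run the algorithm with both tolerances equal to $\varepsilon/6$ and use (3.10). Conversely, let $x'=proj_{Fix(T)}Px$ and suppose that $\|x-x'\|\le\varepsilon$. For $y\in Fix(T)$,
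$$\langle x-Px,x-y\rangle=\langle x'-Px,x'-y\rangle+\langle x-x',x-y\rangle+\langle x'-Px,x-x'\rangle\le4\varepsilon.$$
So $x$ is a $(4\varepsilon,\varepsilon)$-solution, and Theorem 3.6 applies. □

**Remark 3.1.** i) Suppose that (1.3) holds with known $\kappa$ and $\theta$. Then Step 3 can be stopped as soon as $\|z_i-x_k\|\le\varepsilon^2$ and $\|z_i-Tz_i\|\le\kappa\delta^\theta$. By the proof of Lemma 3.3, this happens after finitely many steps and $z_i$ satisfies (1.4). Displaying only that point takes one revision, to be compared with (1.5).

ii) The exponential factor does not occur for hierarchical minimization. Let $B=\nabla\psi$ with $\psi$ convex, and run the algorithm with all $\omega_j=0$. Stages then end only through Step 3. By (3.9), each of them increases $\psi(x_k)+c\|x_k\|^2$ by at least $c\varepsilon^4-\varepsilon^{10}$. This function varies by at most $5$ on $D$, so $O(\varepsilon^{-5}\delta^{-2})$ revisions suffice. The passage from minimization criteria, as in [5], to the nonexpansive criteria of [14] thus raises the cost from polynomial to root-exponential.

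iii) For $\delta=\varepsilon$ and fixed $\eta$, the lower bound $Q/4$ already holds in dimension $O(\varepsilon^{-3/2})$. In this case $m=0$, so the factor $\ell^2$ is not needed. The integrand defining $\ell_k(y_l)$ is $O(\lambda^{-1})$ and depends on $k,l$ only through $l-k$. Replace Lebesgue measure on $J$ by $n$ independent uniformly distributed atoms, each of mass $|J|/n$. By Hoeffding's inequality, each of the $Q$ integrals changes by more than $\eta\varepsilon/2$ with probability at most $2\exp(-c_\eta n/\lambda^2)$, where $c_\eta>0$. Since $\log Q\le\pi\lambda$, some choice with $n=O(\lambda^3)$ preserves (3.12).

iv) Theorem 3.6 counts revisions and does not bound the number of evaluations before the last one. It also makes no assertion about the distance from the final answer to the solution set of (1.1). In Corollary 3.7 we have determined the order of growth but not the leading constant.

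## 4 Conclusion

On a bounded domain, every hierarchical fixed-point problem with nonexpansive data can be solved to a prescribed accuracy, in the sense of (1.4), with a number of revisions bounded independently of the two mappings. No error bound or qualification condition is needed. In infinite dimension the optimal number is given by (1.5), and a viscosity method with memory attains it, including the leading constant in the exponent.
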